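\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ent}{\mathcal{S}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}[1]{\| #1 \|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Entropic Uncertainty for Discrete Signals:\\
From Picket Fences to Discrete Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy measures the spread of a signal without reference to a center or a
distance. On the real line, the sum of the entropies in time and in frequency
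is at least $\log(e/2)$, and Gaussians attain this value. For the Discrete
Fourier Transform of length $N$ the picture looks unrelated: the minimum is
$\log N$, and it is attained by picket fences (Dirac combs). We prove that
picket fences account for the whole difference. If a unit signal has small
correlation with every picket fence, then its entropy sum is at least
$\log N+\log(e/2)-o(1)$, and such a signal can approach this bound only by
being close to a discrete Gaussian. This is the first step of a hierarchy. If
the correlation with every discrete Gaussian of rank less than $d$ is small,
then the sharp bound is $\log N+d\log(e/2)-o(1)$, and the near-minimizers are
close to discrete Gaussians of rank $d$. For each fixed $d$ the error tends to
zero with the correlation, uniformly over all lengths and all finite abelian
groups. We do not obtain an explicit rate.
\end{abstract}

\section{Introduction}

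A window for time-frequency analysis should be concentrated both in time and
in frequency. Uncertainty principles tell us how far this is possible, and
their minimizers tell us which windows to use. For functions of a real
variable, several quite different measures of concentration single out the
Gaussians.

We write $\ee(s):=e^{2\pi i s}$ and define the Fourier Transform on $\RR^d$ by
\[
 \hat f(v):=\int_{\RR^d} f(u)\,\ee(-u\cdot v)\,du .
\]
All logarithms are natural, and we put
\[
 \kappa:=\log(e/2)=0.3068\ldots
\]
The following principle was conjectured by Hirschman \cite{hirschman} and proved
in \cite{beckner,bbm}. It implies the Heisenberg inequality with its best
constant.

\begin{thm}\label{thm:cont}
If $f$ is a Schwartz function on $\RR^d$ with $\nn{f}_2=1$, then
\[
 -\int|f|^2\log|f|^2-\int|\hat f|^2\log|\hat f|^2\ \ge\ d\kappa .
\]
Equality holds for the Gaussians, that is, for the functions
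$C\,e^{-Q(u-u_0)}\ee(v_0\cdot u)$ where $Q$ is a real positive definite
quadratic form and $u_0,v_0\in\RR^d$.
\end{thm}

In computations, signals have a finite length $N$ and the transform is the
Discrete Fourier Transform (DFT). Entropy makes sense in this setting without
any modification. Nevertheless, both the constant $\kappa$ and the Gaussians
disappear from the corresponding inequality. Its minimizers are the picket
fences, which include the single pulse and the pure tone.

This raises two questions. Does the continuous principle return once the picket
fences are set aside? Are the sampled Gaussians then the best windows among all
the remaining signals, with no assumption of smoothness or decay? We answer
both in the affirmative, in the limit where the correlation with picket fences
tends to zero. We also show that every one of the constants $d\kappa$ of
Theorem~\ref{thm:cont} is a sharp threshold for the DFT of one-dimensional
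signals.

\section{Uncertainty for Finite Signals: Earlier Works}

\subsection{Variance Measures}

Massar and Spindel \cite{massar} proved an uncertainty relation for the DFT in
terms of circular dispersions. Nam \cite{nam} used the variance with respect to
the distance on the circle. For \emph{admissible} signals, which are obtained
by periodizing and sampling a well localized function on $\RR$, that paper
states that the uncertainty product is close to the continuous one. It
concludes that discrete Gaussians are nearly optimal among admissible signals,
and asks whether they are nearly optimal among all signals.

The paper \cite{nam} is our starting point. It puts entropy aside on two
grounds: entropy ignores the geometry of the time axis, and its minimizers are
picket fences. We will see that the two objections are linked. When the picket
fences are excluded, a signal of nearly minimal entropy determines a time axis
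of its own, and it is close to a periodized and sampled Gaussian along that
axis.

\subsection{Entropy and Norms}

The entropy sum for the DFT is at least $\log N$ \cite{maassen,dct}. The cases
of equality were determined by Przebinda, DeBrunner and \"Ozayd{\i}n
\cite{pdo}; see \cite{op} for locally compact abelian groups. The entropic
inequality is a limiting form of the Hausdorff--Young inequality, for which
near equality is also understood. Functions whose Hausdorff--Young ratio is
close to $1$ are close to picket fences \cite{fournier,et,cc}, and
near-extremizers on $\RR^d$ are close to Gaussians \cite{christ}. The discrete
results describe a neighborhood of the absolute extremum. They do not identify
the level at which the influence of the picket fences ends. For a measure of
sparsity based on the $\ell_1$ norm, Bandeira, Lewis and Mixon \cite{blm}
showed that the discrete Gaussian is within a constant factor of optimal.

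\subsection{Continuous Constants in Discrete Inequalities}

The closest precedents come from additive combinatorics. Tao \cite{tao} proved
that the entropy power inequality for two identically distributed summands
holds asymptotically in torsion-free groups. Versions for prime cyclic groups
are in \cite{ggk,wang}. Eisner and Tao \cite{et} found a sharp Euclidean
constant as a threshold for the Gowers $U^3$ norm. The Freiman--Bilu theorem
\cite{gt} covers a set of integers with doubling constant $K$ by boundedly many
progressions of rank about $\log_2K$. Corollary~\ref{cor:inverse} below is an
analogue for the uncertainty principle, in which each dimension costs
$\log(e/2)$ instead of $\log 2$.

\section{The Continuous Relation inside the Discrete One}

\subsection{Entropy and Discrete Gaussians}

Let $G$ be an abelian group with $N$ elements and let $\hat G$ be its group of
characters. The usual DFT corresponds to $G=\ZZ_N$. For $x:G\to\CC$ with
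$\sum|x(t)|^2=1$, put
\[
 \hat x(\xi):=\frac1{\sqrt N}\sum_{t\in G}x(t)\overline{\xi(t)},
 \qquad
 \Ent(x):=-\sum_{t\in G}|x(t)|^2\log|x(t)|^2 .
\]
Our measure of uncertainty is the \emph{excess}
\[
 \Ex(x):=\Ent(x)+\Ent(\hat x)-\log N\ \ge\ 0 .
\]

Given a subgroup $H$ of $G$, elements $g_1,\dots,g_r\in G$ and a positive
definite quadratic form $Q$ on $\RR^r$, let
\begin{equation}\label{eq:w}
 w(t):=\sum_{k\in\ZZ^r}e^{-Q(k)}\,\one_H(t-k\cdot g),
 \qquad k\cdot g:=k_1g_1+\dots+k_rg_r .
\end{equation}
A \emph{discrete Gaussian of rank $r$} is a unit vector of the form
$C\,\xi(t)\,w(t-a)$, with $C\in\CC$, $\xi\in\hat G$ and $a\in G$. Those of rank
$0$ are the \emph{picket fences}. For $G=\ZZ_N$, $r=1$, $H=\{0\}$ and $g_1=1$,
formula \eqref{eq:w} gives the periodized and sampled Gaussians of \cite{nam}.
Finally, we define the correlations
\[
 \mu_r(x):=\sup\{\,|\langle x,\gamma\rangle| :
 \gamma\text{ is a discrete Gaussian of rank }r\,\}.
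\]
Since $g_r=0$ is allowed, we have $\mu_0\le\mu_1\le\mu_2\le\cdots$.

\subsection{No Room for Gaussians?}

Let $\gamma_N$ be the unit vector on $\ZZ_N$ proportional to
$\sum_{l\in\ZZ}e^{-\pi(t+lN)^2/N}$. The Poisson Summation Formula gives
$\hat\gamma_N=\gamma_N$, and convergence of Riemann sums gives
\begin{equation}\label{eq:gammaN}
 \Ent(\gamma_N)=\tfrac12\log N+\tfrac12\kappa+o(1),
 \qquad\text{so that}\qquad \Ex(\gamma_N)\to\kappa .
\end{equation}
Thus $\gamma_N$ is not close to optimal. Picket fences have excess $0$, and by
continuity every value between $0$ and $\Ex(\gamma_N)$ occurs. It is therefore
not enough to remove the picket fences themselves. We have to remove the
signals that contain a noticeable amount of one, which is what $\mu_0$
measures.

\subsection{Uncertainty for Signals with Small Correlation}

No other restriction is needed, as the case $d=1$ of our main result shows.

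\begin{thm}\label{thm:main}
For every integer $d\ge1$ and every $\epsilon>0$ there is $\delta>0$ with the
following property. Let $G$ be any finite abelian group, and let $x$ be a unit
signal on $G$ with $\mu_{d-1}(x)\le\delta$. Then:
\begin{enumerate}
\item[(a)] $\Ex(x)\ge d\kappa-\epsilon$.
\item[(b)] If $\Ex(x)\le d\kappa+\delta$, then $\nn{x-\gamma}_2\le\epsilon$ for
some discrete Gaussian $\gamma$ of rank $d$.
\end{enumerate}
The constant $d\kappa$ is best possible, even for cyclic groups: there are unit
signals $x_n$ on cyclic groups with $\mu_{d-1}(x_n)\to0$ and
$\Ex(x_n)\to d\kappa$.
\end{thm}

When $N$ is prime, the only picket fences are the pulses and the pure tones.
The case $d=1$ then reads as follows.

\begin{cor}
For every $\epsilon>0$ there is $\delta>0$ such that, if $N$ is prime and
$x\in\CC^N$ is a unit vector with $\nn{x}_\infty\le\delta$ and
$\nn{\hat x}_\infty\le\delta$, then
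\[
 \Ent(x)+\Ent(\hat x)\ \ge\ \log\frac{eN}{2}-\epsilon .
\]
If in addition $\Ent(x)+\Ent(\hat x)\le\log(eN/2)+\delta$, then $x$ is within
$\epsilon$ of a periodized and sampled Gaussian, up to a constant factor, a
modulation and an affine relabeling of $\ZZ_N$.
\end{cor}

Part (a) with $d=\lfloor K/\kappa\rfloor+1$ gives information on every signal
of bounded excess.

\begin{cor}\label{cor:inverse}
For every $K\ge0$ there is $\delta>0$ such that each unit signal on a finite
abelian group with $\Ex(x)\le K$ has correlation at least $\delta$ with a
discrete Gaussian of rank $\lfloor K/\kappa\rfloor$.
\end{cor}

Let us explain the idea of the proof. We first show that an extremal signal is
almost unchanged by many translations $h$ and many modulations $\chi$. A
translation and a modulation commute up to the phase $\chi(h)$, and we consider
the real matrix formed by the arguments of these phases. If its rank is $r<d$,
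then the almost-symmetries define a discrete Gaussian of rank $r$ that is
correlated with the signal. If its rank is at least $d$, then we can undo the
periodization with $d$ of the modulations and undo the sampling with $d$ of the
translations. This produces a function on $\RR^d\times Z$, with $Z$ finite, to
which the continuous theory applies. Entropy is not continuous uniformly in
$N$, so all of this is done with Hausdorff--Young ratios in its place.

\section{Proof of the Main Result}

\subsection{Conventions and Tools}

From now on $G$ carries any multiple of the counting measure, $\hat G$ carries
the measure for which Parseval's identity holds, and $|E|$ is the measure of a
set $E$. When we change the multiple, we rescale signals so as to keep their
$L_2$ norms. In every normalization,
$\Ex(x)=-\int|x|^2\log|x|^2-\int|\hat x|^2\log|\hat x|^2$. We write $\hat G$
additively.

For $z\in\CC$ let $x_z:=x|x|^{2z}$, with the value $0$ where $x=0$. For
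$0<\theta\le1/4$ put
\[
 \frac1p=\frac12+\theta,\qquad \frac1q=\frac12-\theta,\qquad
 R_\theta(x):=\nn{\widehat{x_\theta}}_q,\qquad
 A_\theta:=p^{1/2p}q^{-1/2q}=1-\kappa\theta+O(\theta^2).
\]
Then $|x_\theta|^p=|x|^2$, and $R_\theta$ does not depend on the normalization.
Let $\Theta:=\{1/4,1/8,1/16,\dots\}$. For $\nn x_2,\nn y_2\le2$, elementary
pointwise bounds and H\"older's inequality give
\begin{equation}\label{eq:mazur}
 \nn{x_\theta-y_\theta}_p\le C\nn{x-y}_2,
 \qquad
 \nn{x-y}_2^2\le C\nn{x_\theta-y_\theta}_p^p,
\end{equation}
with an absolute constant $C$. We use the following known results.

\begin{enumerate}
\item[T1.] On a finite group, $\nn{\hat f}_q\le\nn f_p$. On $\RR^d$,
$\nn{\hat f}_q\le A_\theta^d\nn f_p$, with equality for Gaussians
\cite{beckner}. By Minkowski's inequality, the second bound also holds on
$\RR^d\times Z$ for every finite abelian group $Z$.

\item[T2.] (Balog--Szemer\'edi--Gowers, \cite[Section 2.5]{tv}.) If
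$\nn{\one_E*\one_E}_2^2\ge c|E|^3>0$, then there are a point $a$ and a
symmetric set $D\ni0$ such that $D+D$ is covered by $M$ translates of $D$,
$|D|\le M|E|$, and $|E\cap(a+D)|\ge|E|/M$. Here $M$ depends only on $c$.

\item[T3.] (Ruzsa, \cite[Section 2.4]{tv}.) If $Y\ne\emptyset$ and
$|X+Y|\le M|Y|$, then $X$ is covered by at most $M$ translates of $Y-Y$.

\item[T4.] (\cite{fournier}; \cite[Theorem 1.4]{et} with $k=2$, combined with
\eqref{eq:mazur}.) If unit signals $x_n$ on finite abelian groups satisfy
$R_{1/4}(x_n)\to1$, then their distance to the picket fences tends to $0$.

\item[T5.] (\cite{bcl}.) Let $1<s\le2$ and $F,r\in L_s$. The function
$\lambda\mapsto\nn{F+\lambda r}_s^2-(s-1)\lambda^2\nn r_s^2$ is convex on
$\RR$. Hence, if $F\ne0$ and $\ell$ is the functional of norm one with
$\ell(F)=\nn F_s$, then
\[
 \nn{F+r}_s^2\ge\nn F_s^2+2\nn F_s\re\ell(r)+(s-1)\nn r_s^2 .
\]
For $2\le s<\infty$ the inequality is reversed.
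\end{enumerate}

We argue with sequences of signals $x_n$ on groups $G_n$, and we often omit the
index $n$. Constants implied by $O(1)$, $\lesssim$ and $\asymp$ do not depend
on $n$. The integer $d$ is fixed.

\subsection{From Entropy to Norms}

We first record the shape of a discrete Gaussian. The estimates on lattice sums
are standard; compare \cite{ban}.

\begin{lem}\label{lem:shape}
For $w$ as in \eqref{eq:w}, let $\rho(t):=\min\{Q(k)^{1/2}:t\in k\cdot g+H\}$,
with $\min\emptyset=\infty$, and let $P_m:=\{\rho\le m\}$. Then $\rho$ is even
and subadditive, and
\[
 e^{-\rho^2}\le\frac{w}{w(0)}\le\min\big(1,\,2^{r/2}e^{-\rho^2/2}\big),
 \qquad |P_m|\le(2m+1)^r|P_1| .
\]
In particular, $\nn w_\infty\nn w_1\le C_r\nn w_2^2$.
\end{lem}

\begin{IEEEproof}
The indices that contribute to $w(t)$, if there are any, form a coset
$k+\Lambda$ of the lattice $\Lambda=\{l:l\cdot g\in H\}$. Pairing $l$ with $-l$
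gives
\begin{equation}\label{eq:pm}
 \sum_{l\in\Lambda}e^{-Q(k+l)}\ge e^{-Q(k)}\sum_{l\in\Lambda}e^{-Q(l)},
\end{equation}
which is the lower bound. For $0<s\le1$, Poisson summation gives
\[
 \sum_{l\in\Lambda}e^{-sQ(k+l)}\le\sum_{l\in\Lambda}e^{-sQ(l)}
 \le s^{-r/2}\sum_{l\in\Lambda}e^{-Q(l)} .
\]
The choices $s=1$ and $s=1/2$ yield the upper bounds. Next, among the points of
$\ZZ^r$ with $Q^{1/2}\le m$, take a maximal family with mutual distances
greater than $1$ in the norm $Q^{1/2}$. By comparison of volumes it has at most
$(2m+1)^r$ members, and the corresponding translates of $P_1$ cover $P_m$. It
follows that $w/w(0)$ and its square both have integrals comparable to $|P_1|$.
\end{IEEEproof}

We call a sequence $x_n$ \emph{diffuse} if
$\sup_\gamma\int|x_n||\gamma|\to0$, where $\gamma$ runs over the discrete
Gaussians of rank $d-1$. Unlike small correlation, this property is clearly
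inherited by restrictions of $x_n$ to subsets.

\begin{lem}\label{lem:entropy}
Let $x$ be a unit signal on a finite abelian group and let $0<\theta\le1/4$.
Then
\begin{equation}\label{eq:harnack}
 R_\theta(x)\ge1-\frac{\theta\,\Ex(x)}{1-2\theta},
 \qquad
 1-R_{1/4}(x)\le\frac{1-R_\theta(x)}{2\theta}.
\end{equation}
Moreover, a sequence of unit signals with $\Ex(x_n)=O(1)$ and
$\mu_{d-1}(x_n)\to0$ is diffuse.
\end{lem}

\begin{IEEEproof}
For a unit vector $y$ on $\hat G$, the function
$\Phi(z):=\int\widehat{x_z}\,y_z$ is entire. By the Hausdorff--Young
inequality, $|\Phi|\le1$ for $0\le\re z\le1/2$. The map $z\mapsto z/(1-2z)$
takes the disc with diameter $(0,1/2)$ onto the right half-plane. If $U$ is
nonnegative and harmonic on that half-plane, then its Poisson representation
shows that $U(\omega)/\omega$ is nonincreasing for $\omega>0$. Hence
\begin{equation}\label{eq:mono}
 \theta\mapsto\frac{1-2\theta}{\theta}\,\big(1-\re\Phi(\theta)\big)
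 \quad\text{is nonincreasing.}
\end{equation}
Choosing $y$ with $\Phi(\theta)=R_\theta(x)$ gives the second inequality in
\eqref{eq:harnack}. Now take $y=\overline{\hat x}$. Then $\Phi(0)=1$ and
$\Phi'(0)=-\Ex(x)$, so \eqref{eq:mono} gives $\re\Phi(\theta)\ge1-\eta$ with
$\eta:=\theta\Ex(x)/(1-2\theta)$. This proves the first inequality.

Let $F$ be the inverse transform of $(\hat x)_\theta$. Both $F$ and
$x_{-\theta}$ lie in the unit ball of $L_q$, and
$\langle x_\theta,F\rangle=\Phi(\theta)$,
$\langle x_\theta,x_{-\theta}\rangle=1$. Therefore
$\nn{(F+x_{-\theta})/2}_q\ge1-\eta/2$. Since $2<q\le4$, Clarkson's inequality
gives $\nn{F-x_{-\theta}}_q\le2(2\eta)^{1/q}$.

Let $\gamma\ge0$ be a discrete Gaussian of rank $d-1$, and normalize the
measure so that $\nn\gamma_\infty=\nn\gamma_2=1$. The function
$\varphi:=x\gamma$ satisfies $\nn\varphi_2\le1$,
$\nn\varphi_p\le\nn\gamma_{1/\theta}\le1$ and
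$\nn{\hat\varphi}_\infty\le\mu_{d-1}(x)$. Hence
\[
 \int\gamma|x|^{2-2\theta}=\langle\varphi,x_{-\theta}\rangle
 \le2(2\eta)^{1/q}+\nn{\hat\varphi}_q
 \le2(2\eta)^{1/q}+\mu_{d-1}(x)^{2\theta}.
\]
For the given sequence, the right side is as small as we wish if we take
$\theta$ small and then $n$ large. By Lemma~\ref{lem:shape} we have
$\int\gamma=O(1)$, so H\"older's inequality shows that $\int\gamma|x|\to0$,
uniformly in $\gamma$.
\end{IEEEproof}

\subsection{Localization}

A \emph{gauge} is a sequence of symmetric sets $D_n\ni0$ such that $D_n+D_n$ is
covered by $O(1)$ translates of $D_n$. Gauges play the role of intervals. Let
$D$ be a gauge with $|D|\asymp1$. A sequence $f$ is \emph{$D$-tight in $L_s$}
if for each $\epsilon>0$ there is $M$ such that, for large $n$, the function
$f$ is within $\epsilon$ in $L_s$ of a function that is bounded by $M$ and
supported on $M$ translates of $D$. By \eqref{eq:mazur}, if $\nn x_2\le1$ and
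$x$ is $D$-tight in $L_2$, then $x_\theta$ is $D$-tight in $L_p$. Put
\[
 B(D,\epsilon):=\{\xi:|\xi(t)-1|\le\epsilon\text{ for all }t\in D\},
 \qquad D^\circ:=B(D,1/4).
\]
We use the same notation with $G$ and $\hat G$ interchanged. Estimates like the
first one below are familiar in additive combinatorics; compare \cite{sanders}.

\begin{lem}\label{lem:dual}
Let $D$ be a gauge with $|D|\asymp1$. Then $|B(D,\epsilon)|\asymp1$ for each
fixed $0<\epsilon\le1$, and $D^\circ$ is a gauge. If $f$ is $D$-tight in $L_p$,
then $\hat f$ is $D^\circ$-tight in $L_q$.
\end{lem}

\begin{IEEEproof}
We may assume $|D|=1$. On $B(D,1)$ we have $|\hat\one_D|\ge1/2$, so
$|B(D,1)|\le4$ by Parseval's identity.

For the lower bound, suppose that $M$ translates of $D$ cover $D+D$, and let
$\varphi$ be the uniform probability density on $D+D$. Its $k$-fold convolution
is supported on a set of measure at most $(2k)^M$. Thus
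$\int|\hat\varphi|^{2k}\ge(2k)^{-M}$, while $\int|\hat\varphi|^2\le1$. For
fixed $0<\eta<1$ and a suitably large fixed $k$, we get
\[
 |\{|\hat\varphi|\ge1-\eta\}|\ge(2k)^{-M}-(1-\eta)^{2k-2}>0 .
\]
If $\xi$ is in this set, then $\nn{\xi-c}_{L_2(D+D)}^2\le2\eta M$ for some
constant $c$. For $t\in D$ it follows that
$|\xi(t)-1|=\nn{\xi(\cdot+t)-\xi}_{L_2(D)}\le2\sqrt{2\eta M}$, which is at most
$\epsilon$ for small $\eta$. That $D^\circ$ is a gauge now follows from T3 with
$X=D^\circ+D^\circ$ and $Y=B(D,1/8)$.

For the last assertion, by T1, linearity and translation we may assume that
$|f|\le\one_D$. Fix $0<\lambda<1/4$, and let $X:=\{|\hat f|>\lambda\}$ and
$Y:=B(D,\lambda/2)$. On $X+Y$ we have $|\hat f|>\lambda/2$, so
$|X+Y|\le4/\lambda^2$. By T3, $O(1)$ translates of $D^\circ$ cover $X$. Finally,
$|\hat f|\le1$ everywhere, and the integral of $|\hat f|^q$ outside $X$ is at
most $\lambda^{q-2}$.
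\end{IEEEproof}

The next lemma is a concentration-compactness argument. The use of T2 for the
Hausdorff--Young inequality follows Christ \cite{christ}.

\begin{lem}\label{lem:split}
Let $x_n$ be unit signals with $R_{\theta_0}(x_n)\gtrsim1$ for some
$\theta_0\in\Theta$. Along a subsequence, and in a suitable normalization,
there are a gauge $D$ with $|D|=1$ and a decomposition $x=x'+x''$ with disjoint
supports such that $x'$ is $D$-tight in $L_2$, $\nn{x'}_2^2\to m>0$, and
\begin{equation}\label{eq:split}
 R_\theta(x)^q=R_\theta(x')^q+R_\theta(x'')^q+o(1)
 \quad\text{for every }\theta\in\Theta .
\end{equation}
\end{lem}

\begin{IEEEproof}
\emph{Finding the gauge.} Let $p,q$ correspond to $\theta_0$, let
$f:=x_{\theta_0}$, and choose $\phi$ with $\nn\phi_p=1$ and
$\int\hat f\phi=\nn{\hat f}_q$. Let $f^j$ be the restriction of $f$ to
$\{2^j\le|f|<2^{j+1}\}$, and define $\phi^k$ likewise. With
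$c:=\min(p-1,1-p/2)$,
\[
 \Big|\int\widehat{f^j}\phi^k\Big|
 \le\min\big(\nn{f^j}_1\nn{\phi^k}_1,\ \nn{f^j}_2\nn{\phi^k}_2\big)
 \le4\cdot2^{-c|j+k|}\,\nn{f^j}_p^{p/2}\nn{\phi^k}_p^{p/2}.
\]
By the Cauchy--Schwarz inequality, the terms with $|j+k|>l$ add up to
$O(2^{-cl})$. By H\"older's inequality and T1, the terms with a given value of
$j+k$ add up to at most $\sup_j\nn{\widehat{f^j}}_q^{1-p/q}$. Taking $l$ large
and fixed, we find $j$ with $\nn{\widehat{f^j}}_q\gtrsim1$.

Normalize the measure so that the support $E$ of this piece has $|E|=1$. Then
$|f|\asymp1$ on $E$, so $\nn{\widehat{f^j}}_2\lesssim1$. Since $2<q\le4$,
H\"older's inequality gives $\nn{\widehat{f^j}}_4\gtrsim1$, and hence
$\nn{\one_E*\one_E}_2\gtrsim\nn{f^j*f^j}_2\gtrsim1$. By T2 there is a gauge $D$
with $|D|\asymp1$ and $|E\cap(a+D)|\gtrsim1$ for some $a$. We normalize again
so that $|D|=1$.

\emph{The decomposition.} Let $m_n(M)$ be the largest value of $\int_X|x|^2$,
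where $X$ is the intersection of $\{|x|\le M\}$ with a union of $M$ translates
of $D$. Along a subsequence, $m_n(M)\to m(M)$ for every integer $M\ge1$. The
numbers $m(M)$ increase to a limit $m$, which is positive by the first step.
Choose $M_n\to\infty$ so slowly that $m_n(M_n)\to m$ and $m_n(2M_n)\to m$. Let
$x'$ be the restriction of $x$ to an optimal set for $M_n$.

Outside an optimal set for a fixed $M$, the energy of $x'$ is at most
$m_n(2M_n)-m_n(M)$, which tends to $m-m(M)$. So $x'$ is tight. On any translate
of $D$, the part of $x''$ where $|x|\le M_n$ has energy at most
$m_n(2M_n)-m_n(M_n)\to0$. Also, the integral of $|x|^{1+2\theta}$ over
$\{|x|>M_n\}$ is at most $M_n^{2\theta-1}$. Therefore, for any
$\theta\in\Theta$, the function $g:=(x'')_\theta$ satisfies
$\nn{\one_D*|g|}_\infty\to0$.

\emph{Proof of \eqref{eq:split}.} Fix $\lambda>0$ and write $g=g^-+g^+$, where
$g^-$ is the restriction to $\{|g|\le\lambda\}$. Then
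$\nn{g^-}_2^2\le\lambda^{2-p}$ and $\nn{g^+}_1\le\lambda^{1-p}$. Consequently
$\nn{\one_D*|g^+|}_2^2\le\lambda^{1-p}\nn{\one_D*|g|}_\infty\to0$. We have
$|\hat\one_D|\ge3/4$ on $D^\circ$. Applying Parseval's identity to the
convolutions of $\one_D$ with the modulations of $g^+$, and then letting
$\lambda\to0$, we obtain
\[
 \sup_\xi\nn{\hat g}_{L_2(\xi+D^\circ)}\to0 .
\]
By Lemma~\ref{lem:dual}, the transform of $(x')_\theta$ is approximated in
$L_q$, to any fixed accuracy, by a uniformly bounded $F$ supported on $O(1)$
translates of $D^\circ$. On that support $\hat g$ tends to $0$ in $L_2$ and is
bounded in $L_q$, so it tends to $0$ in $L_1$ and in $L_{q-1}$. Now integrate
\[
 \big||F+\hat g|^q-|F|^q-|\hat g|^q\big|
 \le C\big(|F|^{q-1}|\hat g|+|F||\hat g|^{q-1}\big).
\]
\end{IEEEproof}

\subsection{Undoing Periodization and Sampling}

Define $[t,\xi]\in[-1/2,1/2)$ by $\xi(t)=\ee([t,\xi])$. Given
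$h_1,\dots,h_d\in G$ and $\chi_1,\dots,\chi_d\in\hat G$, we put
\[
 \sigma_0(t):=([t,\chi_i])_i\in\RR^d,\qquad
 \tau(\xi):=([h_j,\xi])_j\in\RR^d,\qquad
 \alpha:=([h_j,\chi_i])_{i,j}\in\RR^{d\times d}.
\]
The following lemma is the central step.

\begin{lem}\label{lem:pairs}
Let $x_n$ be a diffuse sequence of unit signals that is $D$-tight in $L_2$. For
large $n$, the $h_j$ and $\chi_i$ can be chosen so that $\alpha$ is invertible
and
\begin{equation}\label{eq:pairs}
 \alpha\to0,\qquad \nn{\sigma_0x}_2\to0,\qquad
 \nn{\tau\,\widehat{x_\theta}}_q\to0\quad\text{for every }\theta\in\Theta .
\end{equation}
\end{lem}

\begin{IEEEproof}
Fix $0<\epsilon\le1/4$ and finitely many $\theta\in\Theta$. By
Lemma~\ref{lem:dual}, $D^\circ$ and $D^{\circ\circ}\supset D$ are gauges of
measure $\asymp1$. Adding to each a suitable symmetric set of $O(1)$ points
containing $0$, we obtain gauges $E\supset D^{\circ\circ}$ and
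$F\supset D^\circ$ of measure $\asymp1$ with two properties. First, $x$ is
within $\epsilon$ of a uniformly bounded function supported on $E$. Second, the
$L_q$ norm of $\widehat{x_\theta}$ outside $F$ is at most $\epsilon$ for the
chosen $\theta$. Pairing $x$ with its bounded approximation shows that
\begin{equation}\label{eq:massE}
 \int_E|x|\gtrsim1 .
\end{equation}

Let $S:=B(F,\epsilon)\subset G$ and $T:=B(E,\epsilon)\subset\hat G$. Then
$|T|\asymp1$ and $S\subset D^{\circ\circ}\subset E$. By T3 with
$Y=B(F,\epsilon/2)$, the set $E$ is covered by $O(1)$ translates of $S$. We
claim that the real matrix $([h,\chi])_{h\in S,\chi\in T}$ has rank at least
$d$ for large $n$.

Suppose that it has rank $r<d$ along a subsequence. Choose
$g_1,\dots,g_r\in S$ whose rows span a parallelepiped of maximal volume, and
put $\psi(\chi):=([g_i,\chi])_i\in\RR^r$. The vectors $\psi(\chi)$, $\chi\in T$,
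span $\RR^r$. By Cramer's rule there are $\phi(h)\in[-1,1]^r$ with
\[
 [h,\chi]=\phi(h)\cdot\psi(\chi),\qquad h\in S,\ \chi\in T,
\]
and the $\phi(g_i)$ form the standard basis. Consider the group
\[
 \Lambda:=\{(t,v)\in G\times\RR^r:\ \chi(t)=\ee(v\cdot\psi(\chi))
 \text{ for all }\chi\in T\}.
\]
It is discrete, and it contains $(h,\phi(h))$ for every $h\in S$. Hence it
projects onto a full lattice in $\RR^r$, with kernel $H\times\{0\}$ for some
subgroup $H$. Lifting a basis of that lattice, we see that
\[
 w(t):=\sum_{v:\,(t,v)\in\Lambda}e^{-\pi|v|^2}
\]
has the form \eqref{eq:w}. (For $r=0$ it is the indicator of the annihilator of
$T$.) We divide $w$ by $w(0)$. By Lemma~\ref{lem:shape}, $w\le1$ everywhere and
$w\ge e^{-\pi r}$ on $S$.

For $\chi\in T$, the number $\hat w(\chi)$ is a fixed multiple of the lattice
sum $\sum_ve^{-\pi|v|^2}\ee(-v\cdot\psi(\chi))$. Poisson summation, followed by
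\eqref{eq:pm} on the dual lattice, gives
$\hat w(\chi)\ge e^{-\pi|\psi(\chi)|^2}\hat w(0)\gtrsim\nn w_1$. Therefore
\[
 |T|\,\nn w_1^2\lesssim\nn w_2^2\le\nn w_1,
\]
and so $\nn w_2\lesssim1$. The discrete Gaussian $w/\nn w_2$ is thus
$\gtrsim1$ on $S$. Since $x$ is diffuse and $O(1)$ translates of $S$ cover $E$,
we get $\int_E|x|\to0$. This contradicts \eqref{eq:massE} and proves the claim.

Choose $h_j\in S$ and $\chi_i\in T$ with $\alpha$ invertible. The entries of
$\alpha$, those of $\sigma_0$ on $E$, and those of $\tau$ on $F$ are at most
$\epsilon$ in absolute value. So the three quantities in \eqref{eq:pairs} are
at most $C_d\,\epsilon$ for the chosen $\theta$. A diagonal choice completes
the proof.
\end{IEEEproof}

With these choices we now build the continuous model. Let $I:=[-1/2,1/2)^d$ and
\[
 G':=\{(t,\sigma)\in G\times\RR^d:\ \sigma\in\sigma_0(t)+\ZZ^d\},\qquad
 \Lambda_0:=\{(k\cdot h,\alpha k):k\in\ZZ^d\}.
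\]
Then $G'$ is a discrete group and $\Lambda_0$ is a subgroup. Since $\alpha$ is
invertible, $Z:=G'/\Lambda_0$ is finite. The homomorphism
\[
 G'\times\RR^d\to\RR^d\times Z,\qquad
 (t,\sigma,s)\mapsto(u,z):=\big(s+\alpha^{-1}\sigma,\ (t,\sigma)+\Lambda_0\big),
\]
is onto, and its kernel is $\{(k\cdot h,\alpha k,-k):k\in\ZZ^d\}$. It therefore
identifies $G'\times I$ with $\RR^d\times Z$. We give the points of $G'$ the
same weight as those of $G$, and give $I$ the Lebesgue measure. The product is
a Haar measure on $\RR^d\times Z$. The \emph{lift} of $x$ is
\[
 y(t,\sigma,s):=x(t)\,\one_I(\sigma),\qquad (t,\sigma,s)\in G'\times I .
\]
It is a unit vector, and for each $z$ it is a step function of $u$, that is, a
finite combination of indicators of cubes. We write $v$ for the frequency
variable dual to $u$.

\begin{lem}\label{lem:lift}
Under \eqref{eq:pairs}, for every $\theta\in\Theta$ and every fixed
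$\epsilon>0$,
\[
 \nn{\widehat{y_\theta}}_{L_q(|v|\le\epsilon)}\ge R_\theta(x)-o(1).
\]
\end{lem}

\begin{IEEEproof}
Each character of $\RR^d\times Z$ can be written in exactly one way as
\begin{equation}\label{eq:chars}
 \xi(t)\,\ee(b\cdot\sigma+v\cdot s),\qquad
 \xi\in\hat G,\quad b\in I,\quad v\in\tau(\xi)+\alpha^Tb+\ZZ^d .
\end{equation}
Let $f:=x_\theta$ and $\sinc v:=\int_I\ee(-v\cdot s)\,ds$. At the character
\eqref{eq:chars}, the value of $\widehat{y_\theta}$ is
\[
 \big(f\,\ee(-b\cdot\sigma_0)\big)^{\wedge}(\xi)\ \sinc v .
\]
The product of $d\xi\,db$ with the counting measure in $v$ is a Haar measure.
It is the one for which Parseval's identity holds, because
$\sum_{k\in\ZZ^d}\sinc^2(v+k)=1$. We keep only the characters with
$v=\tau(\xi)+\alpha^Tb$. Uniformly in $b$, we have
\[
 \nn{(f\,\ee(-b\cdot\sigma_0))^\wedge-\hat f}_q\lesssim\nn{\sigma_0f}_p
 \le\nn{\sigma_0x}_2\to0,
 \qquad \nn{v\hat f}_q\to0 .
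\]
The result follows, since
$|1-\one_{\{|v|\le\epsilon\}}\sinc v|\le C_\epsilon|v|$.
\end{IEEEproof}

\subsection{The Lower Bound}

\begin{prop}\label{prop:hy}
Every diffuse sequence of unit signals satisfies
$\limsup_nR_\theta(x_n)\le A_\theta^d$ for all $\theta\in\Theta$.
\end{prop}

\begin{IEEEproof}
Fix $\theta$, and let $R_*\le1$ be the supremum of the left side over all such
sequences. We may assume $R_*>0$. A diagonal choice gives a diffuse sequence
with $R_\theta(x_n)\to R_*$. Apply Lemma~\ref{lem:split} to it. Both $x'$ and
$x''$ are diffuse, and $R_\theta(cx)=c^{2/p}R_\theta(x)$ for $c>0$. Hence
\eqref{eq:split} gives
\[
 R_*^q\le R_*^q\big(m^{q/p}+(1-m)^{q/p}\big).
\]
As $q>p$ and $m>0$, this forces $m=1$. So $x$ is tight, and it has a lift $y$
by Lemma~\ref{lem:pairs}. Lemma~\ref{lem:lift} and T1 give
$R_*\le\limsup R_\theta(y)\le A_\theta^d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
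If no $\delta$ works, there are unit signals with $\mu_{d-1}(x_n)\to0$ and
$\Ex(x_n)\le d\kappa-\epsilon$. By Lemma~\ref{lem:entropy} they are diffuse,
and Proposition~\ref{prop:hy} together with \eqref{eq:harnack} gives
\[
 1-\frac{(d\kappa-\epsilon)\theta}{1-2\theta}\le A_\theta^d
 =1-d\kappa\theta+O(\theta^2),\qquad\theta\in\Theta .
\]
This is false for small $\theta$.
\end{IEEEproof}

\subsection{Near-Minimizers in the Continuous Model}

For a unit vector $y$ on $\RR^d\times Z$, define the deficit
\[
 \Delta_\theta(y):=1-\big(R_\theta(y)/A_\theta^d\big)^p\in[0,1].
\]
Let $\Gs$ be the set of products of a unit Gaussian on $\RR^d$ with a picket
fence on $Z$, and let $g^0(u):=2^{d/4}e^{-\pi|u|^2}$.

\begin{prop}\label{prop:stab}
Let $y_n$ be unit step functions on $\RR^d\times Z_n$, where the $Z_n$ are
finite abelian groups. If $\limsup_n\Delta_\theta(y_n)\le C\theta^2$ for all
$\theta\in\Theta$, then $\dist(y_n,\Gs)\to0$ in $L_2$.
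\end{prop}

The stability theorem of \cite{christ} concerns a fixed exponent on $\RR^d$,
whereas we need uniformity in $Z$ and as $\theta\to0$. We therefore give a
proof. Step 1 is a Minkowski argument of the kind used by Lieb \cite{lieb}; a
related monotonicity under Gaussian localization appears in \cite{qx}. Step 4
uses Eldan's stochastic localization \cite{eldan}. The passage from local to
global stability along a continuous flow is modeled on \cite{deffl}.

\begin{IEEEproof}
\emph{Step 1: Gaussian windows.} Let $g$ be a positive centered unit Gaussian
on $\RR^d$ and let $y$ be a unit vector. For $a\in\RR^d$, let $V_a$ be the
Fourier Transform of $y_\theta\,g_\theta(\cdot-a)$. The Fourier Transform of
$V_a(v,\zeta)$ with respect to $a$, at the frequency $b$, is
$\widehat{y_\theta}(v+b,\zeta)\,\widehat{g_\theta}(-b)$. Its $L_q$ norm in all
variables is $A_\theta^dR_\theta(y)$. We apply T1 in the variable $a$, then
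Minkowski's inequality, and then T1 again:
\begin{equation}\label{eq:slice}
 R_\theta(y)^p\le\Big\|\int|V_a|^p\,da\Big\|_{q/p}
 \le\int\nn{V_a}_q^p\,da\le A_\theta^{dp}.
\end{equation}

\emph{Step 2: a unit vector $y\in L_2(\RR^d)$ with $\Delta_\theta(y)=o(\theta)$
as $\theta\to0$ in $\Theta$ is a Gaussian.} Take $g=g^0$ in Step 1. Put
$s:=q/p$, $W_a:=|V_a|^p$ and $\lambda_a:=\nn{W_a}_s$. Let $W$ be
$\int W_a\,da$ divided by its $L_s$ norm. For small $\theta$ we have
$1+4\theta\le s\le2$. Apply T5 with $F=W$ and $r=W_a/\lambda_a-W$, and
integrate against $\lambda_a\,da$. By \eqref{eq:slice},
\[
 (s-1)\int\lambda_a\nn{W_a/\lambda_a-W}_s^2\,da
 \le2\Big(\int\lambda_a\,da-\Big\|\int W_a\,da\Big\|_s\Big)
 \le2\Delta_\theta(y).
\]
Since $\int\lambda_a\,da\le1$, we get $\int\nn{W_a-\lambda_aW}_s\,da\to0$ as
$\theta\to0$. On the other hand, $W_a(v)$ converges boundedly and pointwise to
$2^{d/2}e^{-2\pi|a|^2}|\Psi(a-iv)|^2$, where
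\[
 \Psi(\omega):=\int y(u)\,e^{-\pi|u|^2+2\pi\omega\cdot u}\,du
\]
is a nonzero entire function on $\CC^d$. On any box, the nonnegative products
of a function of $a$ and a function of $v$ form a closed subset of $L_1$, as
one sees by taking marginals. Therefore $|\Psi(a-iv)|$ is such a product.

If $\Psi$ had a zero, it would now vanish on a translate of $\RR^d$ or of
$i\RR^d$, and hence identically. So $\Psi=e^P$ with $P$ entire, and
$\partial_{a_j}\partial_{v_k}\re P(a-iv)=0$ for all $j,k$. This says that the
second derivatives of $P$ are real-valued, so they are real constants. As
$\Psi(-iv)$ is the transform of $y(u)e^{-\pi|u|^2}$ and $y\in L_2$, the
function $y$ is a Gaussian.

\emph{Step 3: there is $\eta_0>0$ with the following property. If unit vectors
$y_n$ satisfy $\dist(y_n,\Gs)\le\eta_0$ and
$\limsup_n\Delta_\theta(y_n)=o(\theta)$, then $\dist(y_n,\Gs)\to0$ along a
subsequence.}

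The deficits are invariant under translations, modulations, unimodular factors,
linear changes of $u$, and changes of normalization. So we may assume that
$\nn{y_n-g^0\otimes\one_{H_n}}_2\le2\eta_0$, where $H_n$ is a subgroup of $Z_n$
and $H_n$ and its annihilator $H_n^\perp$ have measure $1$. By a diagonal
argument, we may also assume that all the limits below exist for every
$\theta\in\Theta$.

Fix a small $\theta$ and let $f_n:=(y_n)_\theta$. Let $F$ be the weak limit in
$L_p(\RR^d)$ of $\int_{H_n}f_n(\cdot,z)\,dz$, and put
$r_n:=f_n-F\otimes\one_{H_n}$. For a ball $J\subset\RR^d$ centered at $0$, let
$\Omega:=J\times H_n$ and $\Omega'\!:=J\times H_n^\perp$. The function
$\int_{H_n}r_n\,dz$ tends weakly to $0$, and so does its transform
$\int_{H_n^\perp}\hat r_n\,d\zeta$. This has two consequences for fixed $J$.
First, the linear terms in T5 tend to $0$ when we expand $f_n$ around
$F\otimes\one_{H_n}$ in $L_p(\Omega)$, and $\hat f_n$ around
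$\hat F\otimes\one_{H_n^\perp}$ in $L_q(\Omega')$. Second, the transform of
$r_n\one_\Omega$ tends to $0$ in $L_q(\Omega')$, by bounded convergence. We let
the radius of $J$ tend to infinity so slowly that both facts persist.

Let $a:=\nn F_p$. Let $b,c$ be the limits of the $L_p$ norms of $r_n$ on and
off $\Omega$. Let $b',c'$ be the limits of the $L_q$ norms of
$\hat r_n/A_\theta^d$ on and off $\Omega'$. Put
$\varrho:=\lim R_\theta(y_n)/A_\theta^d$. By T5 and T1,
\begin{equation}\label{eq:two}
 1\ge\big(a^2+(p-1)b^2\big)^{p/2}+c^p,\qquad
 \varrho^q\le\big(a^2+(q-1)b'^2\big)^{q/2}+c'^q .
\end{equation}
Applying T1 to the part of $r_n$ off $\Omega$, and then to $r_n$ itself, we
also get
\begin{equation}\label{eq:bc}
 b'\le c,\qquad b'^2+c'^2\le2^{4\theta}(b^2+c^2).
\end{equation}
The factor $2^{4\theta}$ comes from comparing the $\ell_q$, $\ell_2$ and
$\ell_p$ norms in the plane.

By \eqref{eq:mazur}, $\nn{F-(g^0)_\theta}_p$ and $\nn{r_n}_p$ are $O(\eta_0)$,
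uniformly in $\theta$. We fix $\eta_0$ so small that $c,c'\le e^{-3}a$. For
$A\ge a$ we then have
\[
 (A^p+c^p)^{2/p}\ge A^2+e^{3(2-p)}c^2,\qquad
 (A^q+c'^q)^{2/q}\le A^2+e^{-3(q-2)}c'^2 .
\]
Both $2-p$ and $q-2$ equal $4\theta+O(\theta^2)$. Hence \eqref{eq:two} and
\eqref{eq:bc} give
\begin{align*}
 1-\varrho^2
 &\ge(p-1)b^2+e^{3(2-p)}c^2-(q-1)b'^2-e^{-3(q-2)}c'^2\\
 &=(1-4\theta)(b^2+c^2)-(1-12\theta)(b'^2+c'^2)+16\theta(c^2-b'^2)+O(\theta^2)\\
 &\ge(8-4\log2)\,\theta\,(b^2+c^2)-O(\theta^2).
\end{align*}
The left side is $o(\theta)$, so $b$ and $c$ tend to $0$ with $\theta$.

By \eqref{eq:mazur}, for every $\epsilon>0$ there is now a fixed
$y^\epsilon\in L_2(\RR^d)$ with
$\limsup_n\nn{y_n-y^\epsilon\otimes\one_{H_n}}_2\le\epsilon$. These functions
form a Cauchy family as $\epsilon\to0$, and their limit $y$ satisfies
$\nn{y_n-y\otimes\one_{H_n}}_2\to0$. Then
$\Delta_\theta(y)=\lim_n\Delta_\theta(y_n)=o(\theta)$, and $y$ is a Gaussian by
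Step 2.

\emph{Step 4: conclusion.} Suppose that the sequence in the proposition has
$\dist(y_n,\Gs)>\eta$ along a subsequence, where $0<\eta\le\eta_0$. Choose
$\theta_n\in\Theta$ tending to $0$ so slowly that the functionals
\[
 \Sigma_n:=\sum_{\theta\in\Theta,\ \theta\ge\theta_n}\theta^{-3/2}\Delta_\theta
\]
satisfy $\Sigma_n(y_n)\le C'$ for a constant $C'>0$.

Fix $n$ and write $y=y_n$. Let $U$ be the $\RR^d$-component of a random point
with density $|y|^2$. Let $Y_s:=sU+\beta_s$, where $\beta$ is an independent
Brownian motion. Let $y^s$ be the unit vector that is a positive multiple of
\[
 y(u,z)\exp\big(Y_s\cdot u/2-s|u|^2/4\big).
\]
Then $y^0=y$, and the path $s\mapsto y^s$ is continuous in $L_2$. By Bayes'
rule, $|y^s|^2$ is the conditional density of the random point given $Y$ up to
time $s$.

Let $h>0$, and let $g^2$ be the centered normal density with covariance
$h^{-1}\mathrm{Id}$. Given $Y$ up to time $s$, the vector
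$a:=(Y_{s+h}-Y_s)/h$ has density $\nn{y^sg(\cdot-a)}_2^2$, and $y^{s+h}$ is
$y^sg(\cdot-a)$ divided by its norm. So the conditional expectation of
$R_\theta(y^{s+h})^p$ is the integral $\int\nn{V_a}_q^p\,da$ formed with $y^s$.
By \eqref{eq:slice}, $\Sigma_n(y^s)$ is a continuous nonnegative
supermartingale. With probability at least $1/2$, it stays below $2C'$ for all
$s$.

Almost surely, $Y_s/s\to U$, the function $y$ does not depend on $u$ in a
neighborhood of $U$, and $y(U,\cdot)\ne0$. Fix a path with all these
properties, and let $y^*$ be $y(U,\cdot)$ divided by its norm. As $s\to\infty$,
the distance from $y^s$ to the product of a narrow unit Gaussian with $y^*$
tends to $0$. It follows that
$1-R_{\theta_n}(y^*)^p\le2C'\theta_n^{3/2}$, where $p$ corresponds to
$\theta_n$. By the second inequality in \eqref{eq:harnack} and T4, the distance
from $y^*$ to the picket fences tends to $0$ as $n\to\infty$.

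For large $n$, the path thus starts at distance greater than $\eta$ from $\Gs$
and later comes closer than $\eta$. It contains a point $\tilde y_n$ at
distance exactly $\eta$. These points satisfy
$\limsup_n\Delta_\theta(\tilde y_n)\le2C'\theta^{3/2}$ for every
$\theta\in\Theta$, which contradicts Step 3.
\end{IEEEproof}

\subsection{Return to the Discrete Signal}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
Let $x_n$ be unit signals with $\mu_{d-1}(x_n)\to0$ and
$\limsup\Ex(x_n)\le d\kappa$. It suffices to show that a subsequence approaches
the discrete Gaussians of rank $d$. By Lemma~\ref{lem:entropy}, the sequence is
diffuse and
\begin{equation}\label{eq:near}
 \liminf_nR_\theta(x_n)\ge A_\theta^d(1-C\theta^2),\qquad\theta\in\Theta .
\end{equation}
Apply Lemma~\ref{lem:split} with a small $\theta_0$, and apply
Proposition~\ref{prop:hy} to the two pieces. For all small $\theta\in\Theta$ we
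get
\[
 (1-C\theta^2)^q\le m^{q/p}+(1-m)^{q/p}\le\max(m,1-m)^{4\theta}.
\]
Hence $m=1$, so $x$ is tight and has a lift $y$. By \eqref{eq:near} and
Lemma~\ref{lem:lift}, Proposition~\ref{prop:stab} applies to $y$. In view of
\eqref{eq:chars}, we obtain $\nn{y-\Gamma}_2\to0$ for unit vectors
\[
 \Gamma=c\,\xi(t)\,\ee(b\cdot\sigma+v_0\cdot s)\,
 e^{-Q(u-u_0)}\,\one_{G_1}(t,\sigma).
\]
Here $b\in I$, and $G_1$ is a coset of a subgroup $G_0$ with
$\Lambda_0\subset G_0\subset G'$. All the parameters depend on $n$. Put
\[
 \Gamma^*:=|c|\,e^{-Q(u-u_0)/2}\,\one_{G_1},
 \qquad\text{so that}\quad\nn{\Gamma^*}_2=2^{d/4}.
\]

We need two facts about the parameters. First, fix a small $\theta\in\Theta$.
By Lemma~\ref{lem:lift} and \eqref{eq:mazur}, a fixed positive proportion of
the mass of $|\widehat{\Gamma_\theta}|^q$ eventually lies in
$\{|v|\le\epsilon\}$, for every $\epsilon>0$. In the variable $v$ this mass is
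normally distributed, with mean $v_0$ and covariance a fixed multiple of $Q$.
Therefore
\begin{equation}\label{eq:wide}
 Q\to0,\qquad v_0\to0 .
\end{equation}
Second, by \eqref{eq:pairs}, the vector $\alpha u=\sigma+\alpha s$ tends to $0$
in probability under $|y|^2$, and hence under $|\Gamma|^2$. Under $|\Gamma|^2$
it is normally distributed, so its mean and covariance tend to $0$. Passing to
$\Gamma^*$ only doubles the covariance. Thus
\begin{equation}\label{eq:narrow}
 \nn{\,|\sigma|^j\,\Gamma^*}_2\to0\quad\text{for each }j\ge1 .
\end{equation}

Since $G_0\supset\Lambda_0$, there is $(t_1,\sigma_1)\in G_1$ with
$\alpha^{-1}\sigma_1-u_0\in I$. Define
\[
 \Gamma^\flat(t,\sigma):=c\,\xi(t)\,
 e^{-Q(\alpha^{-1}(\sigma-\sigma_1))}\,\one_{G_1}(t,\sigma),
\]
and regard it also as a function on $G'\times I$. We have
$\alpha^{-1}(\sigma-\sigma_1)=u-u_0+O(1)$. So \eqref{eq:wide} gives the
pointwise bounds
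\[
 |\Gamma^\flat|\lesssim\Gamma^*,\qquad
 |\Gamma^\flat-\Gamma|\lesssim\big(o(1)+|\sigma|\big)\Gamma^* .
\]
By \eqref{eq:narrow}, $\nn{y-\Gamma^\flat}_2\to0$.

Finally, periodize: let
$\gamma(t):=\sum_{\sigma\in\sigma_0(t)+\ZZ^d}\Gamma^\flat(t,\sigma)$. The term
with $\sigma\in I$ is within $o(1)$ of $x$ in $L_2(G)$. The sum of
$|\sigma|^{-2d}$ over the other terms is bounded, uniformly in $t$. By the
Cauchy--Schwarz inequality, these terms contribute
$O(\nn{\,|\sigma|^d\Gamma^*}_2)=o(1)$. Hence $\nn{x-\gamma}_2\to0$. The group
$G_0$ projects onto a full lattice in $\RR^d$, with kernel $H\times\{0\}$ for a
subgroup $H$ of $G$. Lifting a basis of this lattice, we see that
$\gamma(t)=c\,\xi(t)\,w(t-t_1)$ with $w$ of the form \eqref{eq:w} and $r=d$.
Dividing $\gamma$ by its norm completes the proof.
\end{IEEEproof}

\subsection{Sharpness}

Let $N_1,\dots,N_d$ be pairwise coprime integers tending to infinity. The group
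$G=\ZZ_{N_1}\times\dots\times\ZZ_{N_d}$ is cyclic, and we use the counting
measure on it. By \eqref{eq:gammaN}, the signal
$x:=\gamma_{N_1}\otimes\dots\otimes\gamma_{N_d}$ has $\Ex(x)\to d\kappa$. It
remains to prove that $\mu_{d-1}(x)\to0$.

Suppose that $|\langle x,\gamma\rangle|\gtrsim1$ along a subsequence, where
$\gamma$ is a discrete Gaussian of rank $r$ centered at $a$. We show that
$r\ge d$. Let $P_m$ be as in Lemma~\ref{lem:shape}, let $J_m$ be the box
$\{|t_i|\le m\sqrt{N_i}\text{ for all }i\}$, and put $V:=\sqrt{N_1\cdots N_d}$.
We have $|x|\lesssim V^{-1/2}$ and $|\gamma|\lesssim|P_1|^{-1/2}$. The energies
of $x$ outside $J_m$ and of $\gamma$ outside $a+P_m$ are uniformly small for
large $m$. Hence, for some fixed $m$, the set $X:=J_m\cap(a+P_m)$ satisfies
$|X|\gtrsim(V|P_1|)^{1/2}$. Since also $|X|\lesssim\min(V,|P_1|)$, we get
$|X|\asymp V\asymp|P_1|$.

So $X$ has positive density in $J_m$. For each $i$, some line in the $i$th
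coordinate direction meets $X$ in $\gtrsim\sqrt{N_i}$ points. Thus $X-X$
contains a vector $h_i$ in that direction, of length $l_i\asymp\sqrt{N_i}$.
Some box made of $l_1\times\dots\times l_d$ points contains a subset
$X'\subset X$ with $|X'|\gtrsim V$. For fixed $k$ and large $N_i$, the sets
$X'+k_1h_1+\dots+k_dh_d$ with $0\le k_i<k$ are disjoint. They all lie in
$a+P_{m+2mdk}$. Lemma~\ref{lem:shape} now gives $k^d\le Ck^r$, with $C$
independent of $k$. Therefore $r\ge d$, and the proof of
Theorem~\ref{thm:main} is complete.

\section{Discussion and Conclusion}

As on the real line, the entropic principle contains a principle for the
variance. For a unit signal on $\ZZ_N$, the variance used in \cite{nam} is
\[
 v_x:=\min_{a\in\RR}\frac1N\sum_{t}\dist(t,a+N\ZZ)^2\,|x(t)|^2 .
\]
Suppose that $N\to\infty$ and that $v_x$ and $v_{\hat x}$ are $o(N)$. Then $x$
and $\hat x$ each have almost all their energy on an arc of $o(N)$ points. A
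picket fence or its transform has at least $\sqrt N$ equally spaced teeth, and
only a vanishing proportion of them can lie on such an arc. So $\mu_0(x)\to0$.
The usual bound of entropy by variance,
$\Ent(x)\le\frac12\log\big(2\pi e(Nv_x+\frac1{12})\big)$, gives
\[
 e^{2\Ex(x)}\le(2\pi e)^2\,v_xv_{\hat x}+o(1).
\]
Theorem~\ref{thm:main} now yields $v_xv_{\hat x}\ge1/(16\pi^2)-o(1)$, a bound
that can also be deduced from \cite{massar}. It further shows that such signals
can approach the bound only by approaching the discrete Gaussians of rank one.
Admissibility is not assumed in either statement.

To conclude, the continuous entropic principles of all dimensions are present
in the DFT. The discrete Gaussians of rank $d$ govern the threshold
$d\log(e/2)$, and the picket fences are the case $d=0$.

Two matters are left open. Our proof argues by compactness and gives no
explicit dependence of $\delta$ on $\epsilon$ and $d$; such a dependence would
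be needed to apply the result at a given length. Also,
Corollary~\ref{cor:inverse} gives no lower bound on the correlation as a
function of $K$, and it would be interesting to know its true order when $K$
stays away from the multiples of $\log(e/2)$.

\end{document}
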